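# A Pathwise Proof That Greedy Tabular Policies Are the Local Optima of a POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Perkins's theorem that a deterministic tabular policy for a partially observable Markov decision process is locally optimal exactly when it is greedy for its own action values. Existing arguments expand the values of two neighboring policies and then match terms. We instead branch a single episode at the point where the policies can first disagree, and subtract the two returns. The theorem follows from one identity, for arbitrary state and observation spaces and any discount rate in $[0,1]$. We also prove in full the consequence, originally only sketched, that the associated Monte Carlo algorithm can settle only on a local optimum.

## 1 Introduction

Many reinforcement learning methods stop changing a policy once it is greedy for its action values. In a Markov decision process this certifies optimality. In a partially observable Markov decision process (POMDP), what it certifies depends on how action values are defined. Pendrith and McGarity [3] showed that optimal observation-based policies are equilibria of undiscounted Monte Carlo learning, and that discounting can destroy this property. Perkins [4] then found a definition under which the greedy policies are precisely the local optima, at every discount rate.

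His proof expands a policy's value into three terms, according to whether a given class of histories is reached and whether a reward comes before or after that moment. It then uses three equalities between neighboring policies: one of probabilities and two of conditional expectations. The shortest argument we know uses the two-term expansion of his later paper [5], as recounted in [1, Section 2]. That argument equates the expected returns before the first visit. Its action values are not conditioned on a visit, so recovering the theorem of [4] also requires equating the probabilities of a visit.

Our proof has no expansion and no terms to match. The underlying observation is still Perkins's: an entry of the policy table has no effect until it is consulted. We use it once, to make two episodes share their beginning, so that the early rewards cancel before any expectation is taken. This kind of coupling is standard. It appears in the trajectory trees of Kearns, Mansour, and Ng [2] and in Shoup's Difference Lemma in cryptography [6].

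## 2 Partially Observable Environments

We use the model and notation of [4]. States and observations lie in arbitrary measurable spaces $S$ and $O$. An episode begins in a state $s_0\sim S_0$. At time $t$ the agent sees $o_t\sim P_O(s_t)$ and selects $a_t$ from a set of at most $A_{max}$ available actions. The environment then draws $(r_t,s_{t+1})\sim P_{r,s}(s_t,a_t)$. The episode stops on reaching a terminal state, and we set all later rewards to zero. Its return is $\sum_{t\ge0}\gamma^t r_t$, where $\gamma\in[0,1]$. As in [4], the probabilities and expectations defined below are assumed to exist and be finite.

## 3 Tabular Policies

A *history* is an initial segment $(o_0,a_0,r_0,\ldots,o_t)$ of the agent's experience. A fixed map $f$ sorts histories into finitely many classes, called *partitions*. Histories in the same partition $\rho$ have the same set $A(\rho)$ of available actions. A *deterministic tabular policy* $\pi=(f,g)$ has one table entry $g(\rho)\in A(\rho)$ per partition, and takes action $g(f(h))$ after history $h$.

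For $a\in A(\rho)$, we write $\pi\leftarrow(\rho,a)$ for the policy obtained by overwriting $g(\rho)$ with $a$. Throughout, a pair $(\rho,a)$ is understood to satisfy $a\in A(\rho)$.

## 4 Values, Greediness, and Local Optimality

Let $t_\rho$ be the first time the history lies in $\rho$. If there is no such time, then $t_\rho=\infty$ and sums over $t\ge t_\rho$ are empty. Put $P^\pi_\rho=\Pr\{t_\rho<\infty\mid\pi\}$. Policy values and action values are

$$V^\pi=E\Big\{\sum_{t\ge0}\gamma^t r_t\;\Big|\;\pi\Big\},\qquad
Q^\pi(\rho,a)=E\Big\{\sum_{t\ge t_\rho}\gamma^t r_t\;\Big|\;\pi\leftarrow(\rho,a),\ t_\rho<\infty\Big\}.$$

The policy $\pi$ is *locally optimal* if $V^{\pi\leftarrow(\rho,a)}\le V^\pi$ for every pair $(\rho,a)$. It is *greedy* if $Q^\pi(\rho,a)\le Q^\pi(\rho,g(\rho))$ for every pair with $P^\pi_\rho>0$. This agrees with the convention of [4], where every action counts as greedy at a partition that occurs with probability zero.

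## 5 Learning Algorithm and Proofs

The algorithm of [4] stores a policy $\pi$, a table of estimates $Q$, and an initially empty set $\Gamma$ of partitions. To *update* a pair $(\rho,a)$ from an episode is to replace $Q(\rho,a)$ by $(1-\alpha)Q(\rho,a)+\alpha\sum_{t\ge t_\rho}\gamma^t r_t$, for a learning rate $\alpha\ge0$.

**Algorithm 1** (Perkins). Alternate between the following steps.

1. Replace each $g(\rho)$ that fails to maximize $Q(\rho,\cdot)$ by a maximizer. Empty $\Gamma$ if any entry changed.
2. Run one episode of either kind.
   - *On-policy:* follow $\pi$. For each $\rho$ that occurs, update $(\rho,g(\rho))$ and put $\rho$ in $\Gamma$.
   - *Off-policy:* pick $\rho\in\Gamma$ and $a\ne g(\rho)$, and follow $\pi\leftarrow(\rho,a)$. Update $(\rho,a)$ if $\rho$ occurs, and put the partitions seen before $t_\rho$ in $\Gamma$.

The main theorem, Theorem 1 of [4], identifies the policies that step 1 leaves unchanged when the estimates are exact.

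**Theorem 1** *A deterministic tabular policy is greedy if and only if it is locally optimal.*

**Proof:** Fix $(\rho,a)$, let $\pi'=\pi\leftarrow(\rho,a)$, and run one episode under $\pi$. At time $t_\rho$, before an action is taken, copy the state and history, and let the copy continue under $\pi'$ with fresh draws. If $t_\rho=\infty$, copy the whole episode. Since $\pi$ and $\pi'$ act alike outside $\rho$, the copy is an ordinary episode of $\pi'$. By construction it has the same $t_\rho$, and its rewards $r'_t$ equal $r_t$ for $t<t_\rho$. Subtracting the returns gives

$$V^{\pi'}-V^\pi
=E\Big\{\sum_{t\ge t_\rho}\gamma^t(r'_t-r_t)\Big\}
=P^\pi_\rho\,\big[Q^\pi(\rho,a)-Q^\pi(\rho,g(\rho))\big].$$

The second equality is conditioning on $t_\rho<\infty$, with the right side read as $0$ if $P^\pi_\rho=0$. Local optimality says that the left side is nonpositive for every $(\rho,a)$, and greediness says the same of the right side. ∎

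The copy exists only in the proof, so the agent needs no simulator. It is produced by successive draws from the POMDP's own distributions, as any episode is, so it places no restriction on $S$ or $O$.

We turn to the consequence for learning, which [4] sketches under "standard stochastic approximation conditions." We make those conditions explicit. Let $\pi_n$ and $Q_n$ be the stored policy and table just before episode $n$. The choices in step 2 and the learning rates are fixed before each episode is drawn. Let $\alpha_n(\rho,a)$ be the rate applied to $(\rho,a)$ in episode $n$, or $0$ if that pair is not updated. We assume:

- **(A1)** For every policy and partition $\rho$, the target $\sum_{t\ge t_\rho}\gamma^t r_t$ has finite variance.
- **(A2)** On almost every run in which $\pi_n$ is eventually equal to some $\pi$, every pair with $P^\pi_\rho>0$ satisfies $\sum_n\alpha_n(\rho,a)=\infty$ and $\sum_n\alpha_n(\rho,a)^2<\infty$.

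The proof follows the outline in [4] and uses the classical martingale argument for stochastic averaging. It needs one textbook fact [7, Section 12.13]: if $u_n$ is square-integrable and $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$, and $E\{u_n\mid\mathcal F_n\}=0$, then $\sum_n u_n$ converges almost surely on the event $\sum_nE\{u_n^2\mid\mathcal F_n\}<\infty$.

**Theorem 2** *Assume (A1) and (A2). With probability 1, if the policies $\pi_n$ of Algorithm 1 are eventually constant, then the final policy is locally optimal.*

**Proof:** There are finitely many policies and pairs, so fix $\pi=(f,g)$ and $(\rho,a)$ with $P^\pi_\rho>0$. Write $q=Q^\pi(\rho,a)$ and $\alpha_n=\alpha_n(\rho,a)$, and let $X_n$ be the target for $\rho$ in episode $n$. Set $u_n=\alpha_n(X_n-q)$ if $\pi_n=\pi$ and $\alpha_n\le1$, and $u_n=0$ otherwise. This defines $u_n$ on all runs, so we never condition on eventual convergence, which could bias the samples.

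Let $\mathcal F_n$ record everything determined before episode $n$ is drawn, together with whether $\rho$ occurs in that episode. Then $\pi_n$ and $\alpha_n$ are $\mathcal F_n$-measurable, and $u_n$ is $\mathcal F_{n+1}$-measurable. When $\pi_n=\pi$ and $\alpha_n>0$, the episode follows $\pi\leftarrow(\rho,a)$ and is conditioned only on containing $\rho$. Hence, by the definition of $q$ and (A1), there is a constant $\sigma^2$ with

$$E\{u_n\mid\mathcal F_n\}=0,\qquad E\{u_n^2\mid\mathcal F_n\}\le\sigma^2\min(\alpha_n^2,1).$$

By (A2) and the fact above, $\sum_n u_n$ converges on almost every run that settles on $\pi$.

Fix such a run on which (A2) holds. Put $T_n=\sum_{k\ge n}u_k$, which tends to $0$, and $y_n=Q_n(\rho,a)-q+T_n$. Given $\varepsilon>0$, choose $N$ so that $\pi_n=\pi$, $\alpha_n\le1$, and $|T_n|\le\varepsilon$ for all $n\ge N$. For these $n$ the update rule reads $y_{n+1}=(1-\alpha_n)y_n+\alpha_nT_n$, and induction gives

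$$|y_n|\le\varepsilon+|y_N|\prod_{k=N}^{n-1}(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $y_n\to0$, and so $Q_n(\rho,a)\to Q^\pi(\rho,a)$.

Step 1 ensures $Q_n(\rho,a)\le Q_n(\rho,g(\rho))$ whenever $\pi_n=\pi$. Taking limits for every pair with $P^\pi_\rho>0$ shows that $\pi$ is greedy, and Theorem 1 applies. ∎

## 6 Conclusion

We have obtained Perkins's characterization of local optimality, under its original hypotheses, by branching one episode and subtracting two returns. The earlier proofs were already brief and rest on the same observation. The simplification is that their value expansions and separate equalities are replaced by a single check, that the copied episode obeys the neighboring policy. The conjecture in [4] that Algorithm 1 always converges is a different question, which we have not addressed.
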